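\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bz}{\pmb{z}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bv}{\pmb{v}}
\newcommand{\bw}{\pmb{w}}
\newcommand{\bs}{\pmb{s}}
\newcommand{\bd}{\pmb{d}}
\newcommand{\be}{\pmb{e}}
\newcommand{\bg}{\pmb{g}}
\newcommand{\bh}{\pmb{h}}
\newcommand{\bxi}{\pmb{\xi}}
\newcommand{\hxi}{\hat{\pmb{\xi}}}

\title{Support geometry and the approximability of\\ Wasserstein robust combinatorial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

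\begin{document}
\maketitle

\begin{abstract}
This paper concerns combinatorial problems in which the Conditional Value at Risk of the cost is minimized under a worst distribution from a Wasserstein ball. The support is a compact convex subset of the nonnegative orthant, and algorithms access it by solving the adversary's problem, which is a convex program. An affine invariant $\nu$ of the support is shown to govern approximability. Solving one deterministic problem gives a $\nu$-approximate solution for every sample, radius and risk level. For each shape of the support, any smaller ratio is NP-hard to achieve for some polynomially solvable problem. Ellipsoids have $\nu=2$ in every dimension. If $\nu$ is bounded on a family of shapes, then the robust shortest path problem has a polynomial time approximation scheme, and the robust assignment, spanning tree and knapsack problems have randomized ones. If $\nu$ is unbounded, then the robust shortest path, assignment and spanning tree problems are NP-hard to approximate within any constant, even for the expected cost and a single observation.
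\end{abstract}

\section{Introduction}

Suppose that the costs in a combinatorial optimization problem are random, and that all we have is a sample together with a convex set $\Xi$ containing every realization. In the Wasserstein approach~\cite{KE18,GK23}, an adversary may transport the empirical distribution inside $\Xi$ within a given budget. A solution is then judged by the largest Conditional Value at Risk (CVaR)~\cite{RU00} that the adversary can produce. Wang et al.~\cite{WYSZ20} used this model for shortest paths. It contains the min-max problem with a list of scenarios~\cite{ABV09}, which is hard to approximate even when one item is to be picked from each of several groups~\cite{KKZ15}.

Our starting point is the paper of Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23}, who studied the model for arbitrary combinatorial problems. For a general compact convex support, such as an ellipsoid in $\R^n_+$, they gave a row generation method and an approximation algorithm. The latter calls an NP-hard problem as a subroutine, and its ratio depends on the instance and grows without bound as the radius tends to zero. They asked for the complexity of finding a worst distribution, and for better algorithms for particular supports, ellipsoids among them. We address the general question behind this request: \emph{which assumptions on the shape of the support make the problem tractable?}

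The answer is given by one number. The \emph{diversification index} $\nu(\Xi)$ is the largest factor by which the sum of the worst cases of nonnegative affine functions can exceed the worst case of their sum, over all subsets of $\Xi$. We prove three facts about it.
\begin{enumerate}
\item The index is the exact approximation threshold for the class of polynomially solvable problems, for every shape of the support, unless P${}={}$NP (Theorems~\ref{thm:apx} and~\ref{thm:tight}). It equals $2$ for ellipsoids. It is bounded independently of the dimension for affine images of $\ell_p$-balls with fixed $1<p<\infty$.
\item A bounded index gives a polynomial time approximation scheme (PTAS) for shortest paths. It gives randomized schemes for assignment and all other 0-1 network flow problems, for matroid bases and for knapsack (Theorem~\ref{thm:ptas}). The sample, the radius and the risk level are part of the input.
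\item If the index is unbounded on a family of shapes, then the shortest path, spanning tree and assignment problems have no constant ratio unless P${}={}$NP (Theorem~\ref{thm:hard}). For an arbitrary family, this concerns algorithms that access the support through the adversary's problem, as all of ours do. For affine images of $\ell_1$- and $\ell_\infty$-balls, it also holds when the support is given explicitly.
\end{enumerate}
For shortest paths there is thus no intermediate case: an assumption on the shape that yields some constant ratio already yields a PTAS.

The closest earlier results concern min-max problems over a whole uncertainty set. Replacing each cost by its worst value is a standard heuristic~\cite{ABV09}. Representative scenarios were studied by Goerigk~\cite{G18}, and bounds based on the symmetry of the set by Conde~\cite{C12}. Elbassioni~\cite{E19} obtained ratios for ellipsoidal sets that grow with the dimension. If a centrally symmetric uncertainty set lies in $\R^n_+$, then its center trivially gives the ratio~$2$. This argument fails in the Wasserstein model. There the adversary ranges over a convex \emph{subset} of $\Xi$, which depends on the sample and can be any polytope in $\Xi$.

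Several of our tools come from elsewhere. The martingale estimate in Section~\ref{sec:mart} uses the triangular arrays and the blocking argument from the theory of superreflexive spaces, due to James~\cite{J64} and Pisier~\cite{P75}. We also use swap rounding~\cite{CVZ10}, ball growing in directed graphs~\cite{S95}, list decoding~\cite{GS99}, and the guessing of intermediate vertices of a path (see, e.g.,~\cite{LXZ24}).

Section~\ref{sec:form} states the problem and rewrites it in min-max form. Section~\ref{sec:index} introduces the index and the $\nu$-approximation algorithm. The lower bounds are proved in Section~\ref{sec:hard}. Section~\ref{sec:ptas} contains the approximation schemes and the resulting classification. Two proofs are deferred to the Appendix.

\section{Problem formulation}\label{sec:form}

Write $[n]=\{1,\dots,n\}$. The deterministic problem is
$$\cP:\quad \min_{\bx\in\mathcal{X}}\bxi^T\bx,$$
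where $\emptyset\neq\mathcal{X}\subseteq\{0,1\}^n$ and $\bxi\in\R^n_+$. The cost vector $\tilde{\bxi}$ is random and takes values in a compact convex \emph{support} $\Xi\subseteq\R^n_+$. A sample $\hxi_1,\dots,\hxi_N\in\Xi$ is given, together with a radius $\epsilon\geq0$, a risk level $\alpha\in(0,1]$ and $q\in[1,\infty]$. The Wasserstein ball $\mathbb{B}_\epsilon$ consists of the distributions on $\Xi$ that can be coupled with the empirical distribution so that the expected $\ell_q$-distance is at most $\epsilon$. As in~\cite{JKZ23}, we study
$$\textsc{Distr}~\cP:\quad \min_{\bx\in\mathcal{X}}\;\sup_{\mathbb{P}\in\mathbb{B}_\epsilon}{\rm CVaR}^\alpha_{\mathbb{P}}[\tilde{\bxi}^T\bx].$$
Its optimal value is denoted by $\OPT$. We use the dual formula (see, e.g.,~\cite{SDR09})
\begin{equation}\label{eq:cvar}
{\rm CVaR}^\alpha_{\mathbb{P}}[Y]=\max\{\E_{\mathbb{P}}[gY]:\ 0\leq g\leq 1/\alpha,\ \E_{\mathbb{P}}[g]=1\}.
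\end{equation}

Define
$$\cU=\Big\{\sum_{i=1}^N\bz_i:\ \bz_i\in\lambda_i\Xi,\ \ 0\leq\lambda_i\leq\frac{1}{\alpha N},\ \ \sum_{i=1}^N\lambda_i=1,\ \ \sum_{i=1}^N\|\bz_i-\lambda_i\hxi_i\|_q\leq\frac{\epsilon}{\alpha}\Big\}.$$
This is a nonempty compact convex subset of $\Xi$. Let $F(\by)=\max_{\bu\in\cU}\bu^T\by$ for $\by\in\R^n$. The function $F$ is sublinear, and it is nondecreasing because $\cU\subseteq\R^n_+$. The next lemma is a CVaR version of the convex reformulation in~\cite{KE18}.

\begin{lem}\label{lem:U}
For each $\bx\in\mathcal{X}$, the objective value of \textsc{Distr}~$\cP$ equals $F(\bx)$.
\end{lem}
\begin{proof}
Each $\mathbb{P}\in\mathbb{B}_\epsilon$ has the form $\frac1N\sum_i\mathbb{P}_i$ with $\frac1N\sum_i\int\|\bxi-\hxi_i\|_q\,{\rm d}\mathbb{P}_i\leq\epsilon$. Let $g$ be optimal in~(\ref{eq:cvar}). Then $\lambda_i=\frac1N\int g\,{\rm d}\mathbb{P}_i$ and $\bz_i=\frac1N\int g\bxi\,{\rm d}\mathbb{P}_i$ satisfy the constraints defining $\cU$. The CVaR equals $\sum_i\bz_i^T\bx\leq F(\bx)$.

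Conversely, let $(\lambda_i,\bz_i)_{i\in[N]}$ attain $F(\bx)$. Whenever $\lambda_i>0$, move the mass $\alpha\lambda_i\leq1/N$ from $\hxi_i$ to $\bz_i/\lambda_i$. The transport cost is at most $\epsilon$. The moved mass has total $\alpha$ and mean $\sum_i\bz_i$, so the resulting CVaR is at least $F(\bx)$.
\end{proof}

A worst distribution can therefore be found by convex programming (see~\cite{CFS26} for fast algorithms for problems of this kind). The mixed integer program used for this purpose in~\cite{JKZ23} solves a different problem. It rests on~\cite[Lemma~1]{JKZ23}, by which the adversary never needs to split an atom, and this is not true in general (compare~\cite{GK23}). Take $\Xi=[0,1]^2$, $q=\infty$, $\alpha=\frac12$, $\epsilon=\frac16$, $\bx=(1,1)$ and the sample $(1,0)$, $(\frac13,\frac13)$. Moving whole atoms gives a CVaR of at most $\frac43$. Moving the mass $\frac14$ from $(\frac13,\frac13)$ to $(1,1)$ gives $\frac32$. We work with the full Wasserstein ball.

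An algorithm receives the instance of $\cP$, the sample and the parameters, whose total size is denoted by $|I|$. It accesses the support only through the \emph{adversarial problem}: given $\by\geq\pmb{0}$, find $\bu\in\cU$ maximizing $\bu^T\by$. With this subroutine, the ellipsoid method minimizes $F$ over any polytope in $\R^n_+$ that has a polynomial separation algorithm~\cite{GLS88}. We treat these convex programs as solved exactly. If they are solved with relative error $\delta$, and the numbers $w_j$ and $W$ defined below are rounded upwards accordingly, then our ratios are multiplied by $1+O(\delta)$.

\section{The diversification index}\label{sec:index}

A \emph{shape} is a nonempty compact convex set $K$ in some space $\R^d$. A support \emph{has shape} $K$ if it is the image of $K$ under an affine map. Equivalently, the cost of each item belongs to the set $\cA(K)$ of affine functions that are nonnegative on $K$. An \emph{ellipsoid} is any affine image of a Euclidean ball.

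The \emph{diversification index} $\nu(K)$ is the smallest number $\nu$ such that
\begin{equation}\label{eq:nu}
\sum_{j=1}^k f_j(\bz_j)\leq\nu\,\max_{i\in[k]}\sum_{j=1}^k f_j(\bz_i)
\end{equation}
for all $k$, all $\bz_1,\dots,\bz_k\in K$ and all $f_1,\dots,f_k\in\cA(K)$. The following description shows that it is a hereditary version of Minkowski's measure of asymmetry~\cite{BF08}, which corresponds to $U=K$.

\begin{lem}\label{lem:dom}
Let $\nu>1$. Then $\nu(K)\leq\nu$ if and only if each nonempty compact convex set $U\subseteq K$ contains a point $\bv$ such that
\begin{equation}\label{eq:dom}
\nu\bv-\bu\in(\nu-1)K\quad\text{for all }\bu\in U.
\end{equation}
\end{lem}
\begin{proof}
Since $K$ is an intersection of half-spaces, (\ref{eq:dom}) says that $f(\bu)\leq\nu f(\bv)$ for all $\bu\in U$ and $f\in\cA(K)$. For $U={\rm conv}\{\bz_1,\dots,\bz_k\}$ this implies~(\ref{eq:nu}).

Suppose that some $U$ contains no such point. By compactness, there are finitely many pairs $(\bu_j,f_j)\in U\times\cA(K)$ with $\max_{\bv\in U}\min_j(\nu f_j(\bv)-f_j(\bu_j))<0$. The minimax theorem gives probabilities $p_j$ such that $\nu\max_{\bv\in U}\sum_jp_jf_j(\bv)<\sum_jp_jf_j(\bu_j)$. Hence the points $\bu_j$ and the functions $p_jf_j$ violate~(\ref{eq:nu}).
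\end{proof}

\begin{prop}\label{prop:nu}
The index has the following properties.
\begin{enumerate}
\item[(a)] If $\Xi$ has shape $K$, then $\nu(\Xi)\leq\nu(K)$.
\item[(b)] If $\dim K=d\geq1$, then $2\leq\nu(K)\leq d+1$. A simplex has index $d+1$.
\item[(c)] Every ellipsoid other than a point has index $2$.
\item[(d)] An $\ell_p$-ball of any dimension has index at most $2p-1$ if $2\leq p<\infty$, and at most $1+6/(p-1)$ if $1<p<2$.
\item[(e)] The sets $K_1\times K_2$, $K_1+K_2$ and $K_1\cap K_2$ (if nonempty) have index at most $\nu(K_1)+\nu(K_2)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Pull the points and the functions in~(\ref{eq:nu}) back to $K$.

(b) For the lower bound use $f$ and $1-f$, where $f$ is affine with $f(K)=[0,1]$. By the Minkowski--Radon theorem (see~\cite{BF08}), the centroid $\bv$ of $U$ satisfies $\bv+(\bv-\bu)/d\in U$ for all $\bu\in U$. This gives~(\ref{eq:dom}) with $\nu=d+1$. For a simplex, put the vertices and the barycentric coordinates in~(\ref{eq:nu}).

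(c) By (a) and (b), it suffices to prove the upper bound for the unit ball. Let $\bv$ be the point of $U$ of least norm. For $\bu\in U$ we have $\bv^T(\bu-\bv)\geq0$, so
$$\|2\bv-\bu\|_2^2=\|\bu\|_2^2-4\bv^T(\bu-\bv)\leq1.$$

(d) See Appendix~\ref{app}.

(e) Every function in $\cA(K_1\times K_2)$ is the sum of a function in $\cA(K_1)$ and one in $\cA(K_2)$. Applying~(\ref{eq:nu}) to both parts settles the product, and the sum is an affine image of the product. For the intersection we may assume that $\nu_i=\nu(K_i)>1$ for $i=1,2$, since otherwise it is a point. Given $U\subseteq K_1\cap K_2$, let $\bv_i\in U$ satisfy~(\ref{eq:dom}) for $K_i$, and put $\bv=(\nu_1\bv_1+\nu_2\bv_2)/(\nu_1+\nu_2)$. Then
$$(\nu_1+\nu_2)\bv-\bu=(\nu_1\bv_1-\bu)+\nu_2\bv_2\in(\nu_1+\nu_2-1)K_1,$$
and the same holds for $K_2$.
\end{proof}

Let $\be_j$ be the $j$th unit vector. Define the \emph{weight} $w_j=F(\be_j)$, which is the worst CVaR of item $j$ taken alone.

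\begin{thm}\label{thm:apx}
For every $\by\in\R^n_+$,
\begin{equation}\label{eq:sandwich}
F(\by)\leq\bw^T\by\leq\nu(\Xi)F(\by).
\end{equation}
Hence a $\rho$-approximate solution to $\cP$ with the costs $\bw$ is a $\rho\,\nu(\Xi)$-approximate solution to \textsc{Distr}~$\cP$. In particular, if $\cP$ is polynomially solvable and $\Xi\subseteq\R^n_+$ is an ellipsoid, then \textsc{Distr}~$\cP$ is approximable within~$2$.
\end{thm}
\begin{proof}
The first inequality holds because $\bu\leq\bw$ for all $\bu\in\cU$. For the second, apply~(\ref{eq:nu}) to the functions $f_j(\bxi)=y_j\xi_j$ and to points $\bz_j\in\cU$ whose $j$th coordinate is $w_j$.
\end{proof}

This proof, like those of the schemes in Section~\ref{sec:ptas}, uses only that $\cU$ is a compact convex subset of $\Xi$. Our algorithms therefore apply to any objective that is a supremum of expected costs over distributions on $\Xi$, provided that its adversarial problem can be solved.

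\section{Complexity of the problem}\label{sec:hard}

Both lower bounds start from a normalized violation of~(\ref{eq:nu}). If $\nu(K)>\rho>0$, then there are $\bz_1,\dots,\bz_k\in K$, $g_1,\dots,g_k\in\cA(K)$ and probabilities $p_1,\dots,p_k$ such that
\begin{equation}\label{eq:witness}
\max_{i\in[k]}g_j(\bz_i)=1\quad(j\in[k]),\qquad\qquad\sum_{j=1}^kp_jg_j(\bz_i)<\frac1\rho\quad(i\in[k]).
\end{equation}
Indeed, take points and functions violating~(\ref{eq:nu}) for $\nu=\rho$, and add a small positive constant to each $f_j$. Put $M_j=\max_if_j(\bz_i)$, $g_j=f_j/M_j$ and $p_j=M_j/\sum_lM_l$. We may take $K$ to be full-dimensional, and then a small perturbation of the $\bz_i$ and $f_j$ makes all these data rational.

\subsection{The index is the exact threshold}

\begin{thm}\label{thm:tight}
There is a problem $\cP_0$, polynomially solvable for all nonnegative costs, with the following property. For every shape $K$ and every $\rho$ with $1\leq\rho<\nu(K)$, it is NP-hard to approximate \textsc{Distr}~$\cP_0$ within $\rho$ on supports of shape $K$. This holds for all fixed $\epsilon\geq0$ and $q$, with $N$ depending only on $K$ and $\rho$, and with $\alpha=1/N$.
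\end{thm}
\begin{proof}
An instance of $\cP_0$ consists of a Boolean formula $\varphi$ with $s$ variables, positive integers $b,L_1,\dots,L_k$ and a prime $Q$, all numbers being in unary. Put $L=sb^2$ and $t=sb$. We require that $L\leq Q$, $t\leq L_j\leq Q$ and $\sum_j(L_j-t)\geq L$. The items form $k$ disjoint copies $G_1,\dots,G_k$ of the plane $\mathbb{F}_Q^2$. There are two kinds of feasible solutions.
\begin{enumerate}
\item Any set of $L$ items from a single copy $G_j$.
\item For each assignment $a\in\{0,1\}^s$ satisfying $\varphi$, the set $S_a$ that contains from each $G_j$ the points $(r,\pi_a(r))$, $r=0,\dots,L_j-1$. Here $\pi_a(r)=\sum_{i=1}^sa_ir^{i-1}$.
\end{enumerate}

We first solve $\cP_0$. Let $A_j$ consist of $L$ cheapest items of $G_j$, and let $\theta_j$ be the largest cost in $A_j$. If $|S_a\cap A_j|\leq t$ for all $j$, then $S_a$ costs at least $\sum_j(L_j-t)\theta_j\geq L\min_j\theta_j$, so it is no cheaper than the best $A_j$. It remains to examine those $a$ for which $\pi_a$ passes through more than $t=\sqrt{sL}$ points of some $A_j$. Given $L$ distinct points of $\mathbb{F}_Q^2$, the algorithm of Guruswami and Sudan~\cite{GS99} lists all polynomials of degree less than $s$ that pass through more than $\sqrt{sL}$ of them. Its running time is polynomial in $L$ and $Q$. Checking each listed polynomial against $\varphi$ solves $\cP_0$ in polynomial time.

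Now fix $\rho'$ with $\rho<\rho'<\nu(K)$, and take the data~(\ref{eq:witness}) for $\rho'$. Choose a constant $b$ with $1/\rho'+2k/b<1/\rho$. Given $\varphi$, set $L_j=\lceil p_jL\rceil+t$ and let $Q$ be the least admissible prime. Map $\bz\in K$ to the cost vector in which each item of $G_j$ costs $Mg_j(\bz)/L$, where $M$ is chosen below. The support is the image of $K$, the sample is the image of $\bz_1,\dots,\bz_k$, and $\alpha=1/k$.

The set $\cU$ contains the sample, and each of its points is within $\ell_\infty$-distance $k\epsilon$ of the convex hull of the sample. By~(\ref{eq:witness}), each solution of the first kind has value at least $M$. Since $L_j/L\leq p_j+2/b$, each $S_a$ has value at most
$$M(1/\rho'+2k/b)+nk\epsilon.$$
This is less than $M/\rho$ for a suitable $M=O(n)$. So if $\varphi$ is satisfiable, a $\rho$-approximation algorithm must return some $S_a$.
\end{proof}

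\subsection{Families of shapes with unbounded index}

\begin{lem}\label{lem:embed}
The index is unbounded on a family $\cK$ of shapes if and only if, for every $n$, each finite set of strictly positive vectors in $\R^n$ lies in a support whose shape belongs to $\cK$.
\end{lem}
\begin{proof}
If a support contains the vectors $\be_i+\frac1n\pmb{1}$, $i\in[n]$, then the coordinate functions show that its index is at least $(n+1)/2$. This proves one direction.

Let the index be unbounded, and let $\bxi_1,\dots,\bxi_M\in\R^n$ be strictly positive. Take $K\in\cK$ with $\nu(K)>\rho$ and the data~(\ref{eq:witness}). For each $j$, let $\bz(j)$ be one of the points $\bz_i$ at which $g_j=1$. Draw indices $j_1,\dots,j_M$ independently with probabilities $p_j$, and form the matrix $H$ with entries $H_{ba}=g_{j_a}(\bz(j_b))$. Its diagonal entries equal $1$. The other entries are nonnegative and have expectation less than $1/\rho$. Fix an outcome in which they sum to less than $M^2/\rho$.

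For $l\in[n]$, let $\pmb{c}_l\in\R^M$ list the $l$th coordinates of $\bxi_1,\dots,\bxi_M$. If $\rho$ is large, then $H$ is so close to the identity that $H^{-1}\pmb{c}_l\geq\pmb{0}$ for all $l$. The functions $T_l=\sum_a(H^{-1}\pmb{c}_l)_a\,g_{j_a}$ then belong to $\cA(K)$, and the map $(T_1,\dots,T_n)$ sends $\bz(j_b)$ to $\bxi_b$.
\end{proof}

In \textsc{Representatives Selection} (\textsc{RS}), the items are partitioned into groups and one item is chosen from each group. This is a special case of \textsc{Shortest Path} and of \textsc{Spanning Tree}~\cite{JKZ23}. After adding edges of cost zero, it is also a special case of \textsc{Assignment}.

\begin{thm}\label{thm:hard}
Let the index be unbounded on $\cK$, and fix a rational $\alpha\in(0,1]$. Unless P${}={}$NP, no polynomial algorithm that accesses the support through the adversarial problem approximates \textsc{Distr RS} within a constant on supports with shapes in $\cK$. This holds even for $N=1$ and $q=1$. If $\cK$ is the family of all $\ell_\infty$-balls or of all $\ell_1$-balls, then it also holds when the affine map defining the support is part of the input.
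\end{thm}
\begin{proof}
We first recall a gap for the min-max problem. A \textsc{Label Cover} instance is a bipartite graph $(A,B,E)$ with a map $\pi_{ab}$ from the labels of $a$ to the labels of $b$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. For every integer $g\geq2$ and a suitable constant number of labels, it is NP-hard to decide whether all edges or at most a fraction $1/g$ of them can be satisfied~\cite{R98}.

Create a group of items $(a,\ell)$ for each $a\in A$, where $\ell$ ranges over the labels. Create a scenario for each choice of $b\in B$, distinct neighbors $a_1,\dots,a_g$ of $b$ and distinct labels $\beta_1,\dots,\beta_g$. In this scenario, the items $(a_i,\ell)$ with $\pi_{a_ib}(\ell)=\beta_i$ cost $1$ and all others cost $0$. If all edges can be satisfied, then some selection costs at most $1$ in every scenario. If a selection costs less than $g$ in every scenario, then each $b$ receives fewer than $g$ distinct labels from its neighbors. Choosing the most frequent one satisfies more than a fraction $1/g$ of the edges. We thus obtain $\bs_1,\dots,\bs_k\in\{0,1\}^{n_0}$ for which it is NP-hard to decide whether $\min_{\bx}\max_i\bs_i^T\bx$ is at most $1$ or at least $g$.

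Add one more group, with $k+1$ items. Let $S$ be the matrix whose $i$th column is $\bs_i$, extended by the cost $c_i=2n_0-\|\bs_i\|_1$ on the $i$th new item and by $0$ on the other new items. The last new item always costs $0$. Since $c_i\geq\|\bs_i\|_1$, every $\pmb{\Delta}\in\R^k$ satisfies
\begin{equation}\label{eq:S}
\|S\pmb{\Delta}\|_1\geq\sum_i\big(c_i|\Delta_i|+\|\bs_i\|_1\Delta_i\big)\geq2n_0\sum_i\max\{\Delta_i,0\}.
\end{equation}

Put $\bv_0=\frac1k\pmb{1}$ and $\bv_i=\bv_0+\be_i$ for $i\in[k]$. By Lemma~\ref{lem:embed}, these points lie in a support $\Xi_0\subseteq\R^k_+$ with shape in $\cK$. Take $\Xi=S\,\Xi_0$, the single observation $S\bv_0$, and $\epsilon=2n_0\alpha$. Then $\cU=\{\bu\in\Xi:\|\bu-S\bv_0\|_1\leq2n_0\}$. This set contains $S\bv_1,\dots,S\bv_k$. By~(\ref{eq:S}), each of its points is coordinatewise at most a convex combination of these vectors. Hence
$$F(\by)=\max_{i\in[k]}(S\bv_i)^T\by\qquad\text{for all }\by\geq\pmb{0},$$
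and the adversarial problem can be solved without knowing $\Xi_0$. In the two cases of the gap we have $\OPT\leq2$ and $\OPT\geq g$, respectively. As $g$ is arbitrary, the first claim follows.

For $\ell_\infty$-balls, take $\Xi_0=[0,2]^k$. For $\ell_1$-balls, take the image of the unit ball in $\R^{k+1}$ under $\bz\mapsto2\cdot\pmb{1}+\sum_{i=0}^kz_i(\bv_i-2\cdot\pmb{1})$. Both sets are explicit, lie in $\R^k_+$ and contain $\bv_0,\dots,\bv_k$.
\end{proof}

The difficulty cannot be read off from the overall proportions of the support. Take a unit ball in $\R^d$ and a tiny $(d-1)$-simplex $D$ that lies in a tangent hyperplane and contains the point of tangency. The convex hull $K$ of the ball, $D$ and $-D$ is centrally symmetric and as close to the ball as we wish. Yet $D$ is a section of $K$, so Lemma~\ref{lem:dom} gives $\nu(K)\geq\nu(D)=d$.

\section{Solving the problem for supports of bounded index}\label{sec:ptas}

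In \textsc{Matroid Base}, the feasible solutions are the bases of a matroid given by an independence oracle. This covers \textsc{Spanning Tree} and \textsc{RS}. In \textsc{Knapsack}, $\mathcal{X}=\{\bx\in\{0,1\}^n:\pmb{a}^T\bx\geq a_0\}$ with $\pmb{a}\geq\pmb{0}$. In \textsc{0-1 Flow}, the feasible solutions are the 0-1 flows in a directed graph with prescribed supplies and demands. This covers \textsc{Assignment}.

\begin{thm}\label{thm:ptas}
For each $\nu\geq2$ there is $\gamma\in(0,\frac12]$ with the following property. Suppose that $\nu(\Xi)\leq\nu$, let the sample, $\epsilon$, $\alpha$ and $q$ be arbitrary, and let $\delta\in(0,1)$. Then a $(1+\delta)$-approximate solution to \textsc{Distr}~$\cP$ can be found
\begin{enumerate}
\item[(a)] for \textsc{Shortest Path}, deterministically, in time $|I|^{O(\delta^{-1/\gamma})}$;
\item[(b)] for \textsc{Matroid Base} and \textsc{Knapsack}, with probability at least $\frac12$, in time $|I|^{O(\delta^{-1/\gamma})}$;
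\item[(c)] for \textsc{0-1 Flow}, with probability at least $\frac12$, in polynomial time for fixed $\nu$ and $\delta$.
\end{enumerate}
The hidden constants depend only on $\nu$. For ellipsoids one can take $\gamma=\frac12$.
\end{thm}

All the schemes round a fractional solution by small random steps. We first show that such steps have little effect on $F$, whatever the dimension and the sample size. From now on, $\nu\geq2$ is a fixed upper bound on $\nu(\Xi)$.

\subsection{The rounding error}\label{sec:mart}

For a compact set $S\subseteq\R^n$, define the seminorm $\|\bz\|_S=\max_{\bs\in S}|\bs^T\bz|$. Let $|\bz|_w=\sum_jw_j|z_j|$. Note that $F(\by+\bz)\leq F(\by)+\|\bz\|_{\cU}$ and $\|\bz\|_{\cU}\leq|\bz|_w$. All martingales below have finite length and are defined on finite probability spaces.

\begin{lem}\label{lem:gain}
Let $S=-S$ be a shape with $\nu(S)\leq\kappa$, and let $k=\lceil6\kappa\rceil$. If $\bd_1,\dots,\bd_k$ are martingale differences with $\|\bd_t\|_S\leq1$, then $\E\|\sum_t\bd_t\|_S\leq k-2^{-k}$.
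\end{lem}
\begin{proof}
Let $(\mathcal{F}_t)$ be the filtration. Choose a random $\bs\in S$ with $\bs^T\sum_t\bd_t=\|\sum_t\bd_t\|_S$, and put $\bs_r=\E[\bs\mid\mathcal{F}_r]\in S$. The random affine functions $g_t(\bz)=1-\bd_t^T\bz$ map $S$ into $[0,2]$. We have to bound from below the number
$$D=k-\E\Big\|\sum_t\bd_t\Big\|_S=\sum_t\E g_t(\bs).$$
The martingale property gives
\begin{equation}\label{eq:tri}
\E g_t(\bs_{t-1})=1,\qquad\qquad\E g_t(\bs_r)=\E g_t(\bs)\quad\text{for }r\geq t.
\end{equation}

Let $\lambda_t=2^{t-k}$. For each outcome, apply~(\ref{eq:nu}) to the functions $f_t=g_t/\lambda_t$ and the points $\bz_t=(1-\lambda_t)\bs+\lambda_t\bs_{t-1}$. Since $f_t(\bz_t)\geq g_t(\bs_{t-1})$, the left-hand side has expectation at least $k$.

For the right-hand side, use $g_t(\bz_r)\leq g_t(\bs)+\lambda_rg_t(\bs_{r-1})$, and bound $g_t(\bs_{r-1})$ by $2$ when $t\geq r$. Since $\sum_{t\geq r}\lambda_r/\lambda_t\leq2$, we obtain for every $r$
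$$\sum_tf_t(\bz_r)\leq4+2^{k-1}\sum_t\Big(g_t(\bs)+\sum_{i>t}\lambda_ig_t(\bs_{i-1})\Big).$$
This bound does not depend on $r$. By~(\ref{eq:tri}) and $\sum_i\lambda_i\leq2$, its expectation is at most $4+3\cdot2^{k-1}D$. Hence $6\kappa\leq k\leq\kappa(4+3\cdot2^{k-1}D)$, which gives $D\geq2^{-k}$.
\end{proof}

The gain in Lemma~\ref{lem:gain} is small, but it can be collected at every scale.

\begin{lem}\label{lem:mart}
There is $\gamma\in(0,\frac12]$, depending only on $\nu$, such that the following holds. If martingale differences $\bd_t\in\R^n$ satisfy $|\bd_t|_w\leq\tau$ and $\E\sum_t|\bd_t|_w\leq\sigma$, where $\tau,\sigma>0$, then
$$\E\Big\|\sum_t\bd_t\Big\|_{\cU}\leq4\nu\,\tau^\gamma\sigma^{1-\gamma}.$$
If $\Xi$ is an ellipsoid, this holds with $\gamma=\frac12$.
\end{lem}
\begin{proof}
Let $\bv\in\cU$ be the point given by Lemma~\ref{lem:dom} for $\cU\subseteq\Xi$, and put
$$S=(\Xi-\bv)\cap(\bv-\Xi).$$
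Then $S=-S$, and $\nu(S)\leq2\nu$ by Proposition~\ref{prop:nu}. For $\bs\in S$ we have $\bv\pm\bs\geq\pmb{0}$, so $|s_j|\leq v_j\leq w_j$. Thus $\|\bz\|_S\leq|\bz|_w$.

For $\bu\in\cU$, the vector $\bs=(\bu-\bv)/(\nu-1)$ belongs to $S$. Indeed, $\bv+\bs\in\Xi$ by convexity, and $\bv-\bs\in\Xi$ by~(\ref{eq:dom}). Therefore
$$\|\bz\|_{\cU}\leq|\bv^T\bz|+(\nu-1)\|\bz\|_S.$$
Martingale differences are orthogonal and $|\bv^T\bd_t|\leq|\bd_t|_w$. So for every $\gamma\in(0,\frac12]$,
$$\E\Big|\bv^T\sum_t\bd_t\Big|\leq\min\{\sigma,\sqrt{\tau\sigma}\}\leq\tau^\gamma\sigma^{1-\gamma}.$$
It remains to prove that
\begin{equation}\label{eq:goal}
\E\Big\|\sum_t\bd_t\Big\|_S\leq4\tau^\gamma\sigma^{1-\gamma}.
\end{equation}

Put $k=\lceil12\nu\rceil$, $L=k2^k$, $R=k(L+1)$ and $a=1-L^{-2}$. Say that a martingale has \emph{parameters} $(\tau,\sigma)$ if $\|\bd_t\|_S\leq\tau$ and $\E\sum_t\|\bd_t\|_S\leq\sigma$. We claim that its steps can then be regrouped into a martingale with the same sum and with parameters $(R\tau,\,a\sigma+R\tau)$.

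Cut the steps into consecutive blocks. A block ends as soon as the sum of $\|\bd_t\|_S$ in it reaches $L\tau$, or when the martingale ends. All later blocks are empty. The ends of the blocks are bounded stopping times, so the block sums are martingale differences, and their norms are at most $(L+1)\tau$. Each new step is the sum of $k$ consecutive blocks and has norm at most $R\tau$.

Call a new step \emph{active} if it starts before the martingale ends. Given the past, an active step has expected norm at most $k(1-1/L)(L+1)\tau$, by Lemma~\ref{lem:gain}. The other steps vanish. Each active step except the last uses up at least $kL\tau$ of $\sum_t\|\bd_t\|_S$, so the expected number of active steps is at most $1+\sigma/(kL\tau)$. The product of these two bounds is at most $a\sigma+R\tau$, which proves the claim.

After $h$ regroupings, the triangle inequality gives $\E\|\sum_t\bd_t\|_S\leq a^h\sigma+2R^h\tau$. Set $\gamma=\frac12\log_R(1/a)\in(0,\frac12]$. If $\sigma\leq\tau$, then~(\ref{eq:goal}) is immediate. Otherwise take $h=\lfloor\frac12\log_R(\sigma/\tau)\rfloor$. Then $a^h\leq2(\tau/\sigma)^\gamma$ and $R^h\tau\leq\sqrt{\tau\sigma}$, and~(\ref{eq:goal}) follows.

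Finally, let $\Xi=\{\pmb{c}+A\bz:\|\bz\|_2\leq1\}$, where we may take $A$ to be injective. Write $\bv=\pmb{c}+A\pmb{p}$ and $r=1-\|\pmb{p}\|_2^2$. If $r=0$, then $S=\{\pmb{0}\}$. Otherwise
$$S=\Big\{A\bh:\frac{\|\bh\|_2^2}{r}+\frac{2|\pmb{p}^T\bh|}{r}\leq1\Big\}.$$
Squaring the second summand defines a centered ellipsoid $S'$ with $\frac12S'\subseteq S\subseteq S'$. The seminorm $\|\cdot\|_{S'}$ comes from a quadratic form, so
$$\E\Big\|\sum_t\bd_t\Big\|_{S'}^2=\sum_t\E\|\bd_t\|_{S'}^2\leq4\tau\sigma.$$
This gives~(\ref{eq:goal}) with $\gamma=\frac12$.
\end{proof}

The following notation is common to all the schemes. Fix an optimal solution $\bx^*$. Compute a $2$-approximate solution $\bx^0$ to $\cP$ with the costs $\bw$, which takes polynomial time for each of our problems, and put $W=\nu\,\bw^T\bx^0$. If $W=0$, then $\bx^0$ is optimal, so let $W>0$. By~(\ref{eq:sandwich}), we have $\nu\OPT\leq W\leq2\nu^2\OPT$, and
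\begin{equation}\label{eq:W}
\bw^T\by\leq W\quad\text{whenever }\by\geq\pmb{0}\text{ and }F(\by)\leq\OPT.
\end{equation}
Let $m\geq3$ be an integer depending only on $\nu$ and $\delta$, and put $\tau=W/m$. An item is \emph{heavy} if $w_j>\tau$, and \emph{light} otherwise. By~(\ref{eq:W}), $\bx^*$ contains fewer than $m$ heavy items. To \emph{guess} an object means to try all possibilities and keep the best solution found.

\subsection{Shortest paths}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}(a)]
Follow the path $\bx^*$, alternately taking a maximal (possibly empty) segment of weight at most $\tau$ and a single arc, called a link. A segment and the link after it weigh more than $\tau$ together. So there are fewer than $m$ links and at most $m$ segments. Guess the sequence of links, with their directions. This determines the ends of the segments.

Let $\mathcal{W}_i$ be the set of walks joining the ends of the $i$th segment that have at most $n$ arcs, and along which the integers $\lfloor nw_j/\tau\rfloor$ sum to at most $n$. This set contains the $i$th segment of $\bx^*$, and each of its walks weighs at most $2\tau$. Its walks are the source--sink paths of an acyclic network of polynomial size, whose nodes record the current vertex, the number of arcs and the rounded weight.

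Choose a unit flow in each of these networks so as to minimize $F(\by)$, where $\by$ counts the total use of the original arcs, including the links. For the right guess, $F(\by)\leq\OPT$. Decompose each flow into polynomially many walks, and draw one walk from each decomposition independently. Together with the links, these form a source--sink walk whose vector $\pmb{Y}$ of arc counts has mean $\by$.

The difference $\pmb{Y}-\by$ is a sum of at most $m$ independent centered vectors, each with $|\cdot|_w\leq4\tau$. By Lemma~\ref{lem:mart},
$$\E F(\pmb{Y})\leq\OPT+16\nu Wm^{-\gamma}\leq(1+32\nu^3m^{-\gamma})\OPT.$$
Take $m=\lceil(32\nu^3/\delta)^{1/\gamma}\rceil$. There are $|I|^{O(m)}$ guesses and outcomes, so we can try them all. The best walk contains a source--sink path, whose value is no larger because $F$ is nondecreasing.
\end{proof}

\subsection{Matroid bases and knapsack}

\begin{lem}\label{lem:swap}
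Let $\by$ belong to the base polytope of a matroid, be integral on the heavy items, and satisfy $\bw^T\by\leq W+2\tau$. Then one can draw in polynomial time a base $\pmb{X}$ with
$$\E\|\pmb{X}-\by\|_{\cU}\leq\tau+12\nu Wm^{-\gamma}/\gamma.$$
\end{lem}
\begin{proof}
Write $\by$ as a convex combination of at most $n$ bases~\cite{GLS88}. They all agree with $\by$ on the heavy items. Choose $h$ with $n^2\leq2^h<2n^2$, and round the coefficients up or down to multiples of $2^{-h}$ with sum $1$. The resulting point $\by'$ is the average of a list of $2^h$ bases. It satisfies $|\by'-\by|_w\leq n2^{-h}\cdot n\tau\leq\tau$, and hence $\bw^T\by'\leq2W$.

We halve the list in $h$ rounds by swap rounding~\cite{CVZ10}. In a round with $2^l$ bases, arrange them in pairs. While the bases $B,B'$ of a pair differ, use the symmetric exchange property to find $i\in B\setminus B'$ and $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are bases. Perform one of these two exchanges, each with probability $\frac12$. When all pairs have become equal, keep one base from each.

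An exchange changes the average of the list by $\pm2^{-l}(\be_i-\be_j)$, where $i$ and $j$ are light and the sign is uniformly random. These changes are martingale differences with $|\cdot|_w\leq2^{1-l}\tau$. An item is exchanged at most once in each pair. So the total $|\cdot|_w$ of the changes in a round is at most the weight of the average at its start, whose expectation is $\bw^T\by'\leq2W$. By Lemma~\ref{lem:mart}, the round contributes at most $8\nu Wm^{-\gamma}2^{-l\gamma}$ to $\E\|\pmb{X}-\by'\|_{\cU}$. Summing over $l\geq1$ and using $2^\gamma-1\geq2\gamma/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}(b)]
Guess the heavy items of $\bx^*$, and fix all heavy coordinates accordingly. Subject to this, minimize $F$ over the base polytope, or over $\{\by\in[0,1]^n:\pmb{a}^T\by\geq a_0\}$. For the right guess, the minimizer satisfies $F(\by)\leq\OPT$, and so $\bw^T\by\leq W$. For a matroid, apply Lemma~\ref{lem:swap} to $\by$.

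For \textsc{Knapsack}, number the light items $1,\dots,n'$ in nonincreasing order of $a_j$, and put $Y_k=y_1+\dots+y_k$. Choose $s\in[1,2)$ so that $Y_{n'}+s$ is an integer. Let $\by'$ agree with $\by$ on the heavy items and have the prefix sums $Y'_k=\min\{k,Y_k+s\}$ on the light ones. Then
$$\by\leq\by'\leq\pmb{1},\qquad|\by'-\by|_w\leq2\tau,\qquad\lfloor Y'_k\rfloor\geq Y_k,$$
and $Y'_{n'}$ is an integer.

Consider the sets that consist of the guessed heavy items and of $Y'_{n'}$ light items, at least $\lfloor Y'_k\rfloor$ of which are among the first $k$, for every $k$. These are the bases of a laminar matroid. The defining constraints are totally unimodular, so the base polytope contains $\by'$. By summation by parts, every base $\bx$ satisfies $\pmb{a}^T\bx\geq\pmb{a}^T\by\geq a_0$. Apply Lemma~\ref{lem:swap} to $\by'$.

In both cases $F(\pmb{X})\leq\OPT+\|\pmb{X}-\by\|_{\cU}$, and the last term has expectation at most $3\tau+12\nu Wm^{-\gamma}/\gamma$. This is at most $\delta\OPT/2$ for some $m=O(\delta^{-1/\gamma})$. Markov's inequality gives the claim.
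\end{proof}

\subsection{Assignment and 0-1 flows}

Two assignments may differ by a single long cycle, so a fractional assignment cannot always be rounded by small steps. We show that either the relevant cycles can be cut into short ones at little cost, or the graph can be split along a cut on which $\bx^*$ can be guessed. The second case will occur fewer than $m$ times.

Let $V$ be the vertex set. We assume that $m$ is a square and $m\geq72^2$. A \emph{state} prescribes the values on a set of \emph{frozen} arcs, which includes all heavy arcs. The other arcs are \emph{free}. A state is \emph{correct} if its values agree with $\bx^*$.

Let $\bx\in\mathcal{X}$ respect a given state. The residual graph $G_{\bx}$ contains each free arc $j$ with $x_j=0$ as a forward arc of \emph{length} $w_j$. It contains each free arc $j$ with $x_j=1$ as a reversed arc of length $0$. In both cases the \emph{weight} of the arc is $w_j\leq\tau$. Distances ${\rm dist}(a,b)$ in $G_{\bx}$ refer to lengths. A circulation in $G_{\bx}$ is identified with a vector in $\R^n$, with negative signs on the reversed arcs. In particular, a simple directed cycle $C$ gives a vector $\pmb{\chi}^C$ with $\bx+\pmb{\chi}^C\in\mathcal{X}$.

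For $c\in V$, let $V_c=\{a:{\rm dist}(a,c)\leq6\tau,\ {\rm dist}(c,a)\leq6\tau\}$. Define the polytope
$$\mathcal{Y}(\bx)=[0,1]^n\cap\Big\{\bx+\sum_{c\in V}\pmb{f}^c:\ \pmb{f}^c\text{ is a circulation in }G_{\bx}[V_c]\Big\}.$$
Call $\bx$ \emph{close} if $\bx^*\in\mathcal{Y}(\bx)$. For $Z\subseteq V$, let $\mu(Z)$ be the total weight of the arcs of $\bx^*$ with tail in $Z$. Thus $\mu(V)\leq W=m\tau$.

\begin{lem}\label{lem:split}
Consider a correct state and a partition of $V$ into cells such that each free arc lies within a cell. If $\bx$ respects the state and is not close, then there is a ball $Z=\{a:{\rm dist}(b,a)\leq r\}$, contained in a cell $V'$, such that:
\begin{enumerate}
\item $\bx$ and $\bx^*$ differ on at most $m$ arcs with exactly one end in $Z$;
\item $\mu(Z)\geq\tau$ and $\mu(V'\setminus Z)\geq\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
The vector $\bx^*-\bx$ is a sum of arc-disjoint simple cycles of $G_{\bx}$, whose total length is at most $W$. Since $\bx$ is not close, one of these cycles contains vertices $a,b$ with ${\rm dist}(b,a)>6\tau$. This cycle and all balls $Z_r$ of radius $r$ around $b$ lie in one cell $V'$.

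An arc of length $\ell$ leaves $Z_r$ only for $r$ in an interval of length at most $\ell$. So for some $r\in[2\tau,4\tau]$, at most $W/(2\tau)=m/2$ arcs of the cycles leave $Z=Z_r$. Equally many enter it, which proves the first property.

Consider the part of the cycle from $b$ to $a$. Its length exceeds $6\tau$, and its arcs of positive length are forward arcs belonging to $\bx^*$. Its minimal initial segment of length at least $\tau$ has length at most $2\tau$, so it lies in $Z$. Its minimal final segment of length at least $\tau$ also has length at most $2\tau$. The vertices of this segment are at distance more than $4\tau$ from $b$, so they lie in $V'\setminus Z$. This proves the second property.
\end{proof}

\begin{lem}\label{lem:walk}
If $m$ is large enough in terms of $\nu$ and $\delta$, there is a polynomial randomized procedure that, given a feasible state, generates solutions $\bx_0,\dots,\bx_T$ respecting it and has the following property. If the state is correct, then with probability at least $\frac12$ either some $\bx_t$ is not close or $F(\bx_T)\leq(1+\delta)\OPT$.
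\end{lem}
\begin{proof}
Put $\theta=\sqrt m\,\tau$, $\Lambda=2n^3|V|$, $\beta=1/\Lambda$ and $T=\Lambda\lceil\ln m\rceil$. Let $\bx_0$ minimize $\bw^T\bx$ among the solutions respecting the state. We describe one step from a solution $\bx$.

Let $\by$ minimize $F$ over $\mathcal{Y}(\bx)$. Decomposing the circulations, write $\by-\bx=\sum_C\lambda_C\pmb{\chi}^C$ with at most $n|V|$ simple cycles, each lying in some $V_c$. All the vectors $\pmb{\chi}^C$ agree in sign. Hence $0\leq\lambda_C\leq1$ and $|\by-\bx|_w=\sum_C\lambda_Cw(C)$, where $w(C)$ is the weight of $C$.

Keep the cycles with $w(C)\leq\theta$. Cut each other cycle into at most $2w(C)/\theta$ nonempty paths of weight at most $\theta+\tau$. Close each such path by a shortest \emph{return path} from its end to its start. The return path has length at most $12\tau$, because both ends lie in the same set $V_c$. Split each resulting closed walk into simple cycles, which inherit the coefficient $\lambda_C$.

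Altogether we obtain at most $\Lambda$ simple cycles $D$, with coefficients $\lambda_D\leq1$. Let $\bg^D$ arise from $\pmb{\chi}^D$ by omitting the reversed arcs that come from a return path. Then
$$\pmb{\chi}^D\leq\bg^D,\qquad|\bg^D|_w\leq\theta+13\tau\leq2\theta,\qquad\sum_D\lambda_D\bg^D=\by-\bx+\bz.$$
Here $\bz\geq\pmb{0}$ collects the forward arcs of the return paths, so
\begin{equation}\label{eq:z}
\bw^T\bz\leq\frac{24}{\sqrt m}|\by-\bx|_w\leq\frac13|\by-\bx|_w,\qquad\sum_D\lambda_D|\bg^D|_w\leq\frac43|\by-\bx|_w.
\end{equation}
The step moves to $\bx+\pmb{\chi}^D$ with probability $\beta\lambda_D$ for each $D$, and stays at $\bx$ with the remaining probability.

Now let the state be correct. Let $\bg_t$ be the vector $\bg^D$ chosen at step $t$, or $\pmb{0}$ if no move is made. Let $\bd_t$ be $\bg_t$ minus its conditional expectation given the past. Then
\begin{equation}\label{eq:rec}
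\bx_{t+1}\leq\bx_t+\bg_t=(1-\beta)\bx_t+\beta(\by_t+\bz_t)+\bd_t.
\end{equation}
For the analysis only, alter the process from the first time at which $\bx_t$ is not close. From then on, put $\by_t=\bx^*$, $\bz_t=\bd_t=\pmb{0}$, $\bg_t=\beta(\bx^*-\bx_t)$ and $\bx_{t+1}=\bx_t+\bg_t$. The altered process satisfies~(\ref{eq:rec}) and $F(\by_t)\leq\OPT$ at all times. It suffices to show that it ends with $F(\bx_T)\leq(1+\delta)\OPT$ with probability at least $\frac12$.

By~(\ref{eq:W}), we have $\bw^T\by_t\leq W$ and $\bw^T\bx_0\leq W$. Then~(\ref{eq:z}) and~(\ref{eq:rec}) give
$$\E\bw^T\bx_{t+1}\leq(1-\beta)\E\bw^T\bx_t+\beta\Big(W+\frac{W+\E\bw^T\bx_t}{3}\Big).$$
By induction, $\E\bw^T\bx_t\leq2W$, and so $\E|\by_t-\bx_t|_w\leq3W$. It follows that
$$\E\bw^T\bz_t\leq72W/\sqrt m,\qquad|\bd_t|_w\leq4\theta,\qquad\E|\bd_t|_w\leq8\beta W.$$

Put $c_t=(1-\beta)^{T-1-t}$. Note that $\beta\sum_{t<T}c_t\leq1$ and $(1-\beta)^T\leq1/m$. Iterating~(\ref{eq:rec}), and using that $F$ is nondecreasing and sublinear, we obtain
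$$F(\bx_T)\leq\OPT+\Big(\frac Wm+\beta\sum_{t<T}c_t\bw^T\bz_t+\Big\|\sum_{t<T}c_t\bd_t\Big\|_{\cU}\Big).$$
The term in parentheses is nonnegative. By Lemma~\ref{lem:mart}, its expectation is at most
$$W\Big(\frac1m+\frac{72}{\sqrt m}+32\nu\,m^{-\gamma/2}\lceil\ln m\rceil\Big).$$
Since $W\leq2\nu^2\OPT$, this is at most $\delta\OPT/2$ for large $m$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}(c)]
We explore a forest of states to depth $m$, discarding the infeasible ones. In a root, exactly the heavy arcs are frozen, and fewer than $m$ of them have value $1$. In each state, run the procedure of Lemma~\ref{lem:walk} independently $m$ times.

Create a child for each generated solution $\bx$, each of the at most $|V|^2$ balls $Z$ of $G_{\bx}$, and each set $J$ of at most $m$ free arcs with exactly one end in $Z$. The child additionally freezes all free arcs with exactly one end in $Z$, at the value $1-x_j$ for $j\in J$ and at $x_j$ otherwise. Return the best solution generated. The running time is $|I|^{O(m^2)}$.

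Start at the correct root, with the single cell $V$. In a correct state, with probability at least $1-2^{-m}$, we generate either a $(1+\delta)$-approximate solution or a solution that is not close. In the latter case, Lemma~\ref{lem:split} provides a correct child. We pass to it and split $V'$ into $Z$ and $V'\setminus Z$, so that each free arc again lies within a cell.

After any split, all cells have $\mu\geq\tau$, so there are at most $m$ cells. Hence at most $m$ states are visited in this way. The algorithm fails with probability at most $m2^{-m}\leq\frac12$.
\end{proof}

\subsection{Classification of the shapes}

\begin{cor}\label{cor:dich}
Assume that P${}\neq{}$NP, and let $\cK$ be any family of shapes. For supports with shapes in $\cK$, accessed through the adversarial problem, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The index is bounded on $\cK$.
\item[(b)] Some finite set of strictly positive vectors lies in none of these supports.
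\item[(c)] \textsc{Distr}~$\cP$ is approximable within a constant for every polynomially solvable $\cP$.
\item[(d)] \textsc{Distr Shortest Path} is approximable within a constant.
\item[(e)] \textsc{Distr Shortest Path} has a PTAS.
\end{enumerate}
For the family of $\ell_p$-balls of all dimensions, with $p$ fixed, they hold if and only if $1<p<\infty$.
\end{cor}
\begin{proof}
Statements (a) and (b) are equivalent by Lemma~\ref{lem:embed}. By Theorems~\ref{thm:apx} and~\ref{thm:ptas}, (a) implies (c) and (e). Each of these implies (d), and (d) implies (a) by Theorem~\ref{thm:hard}. The last sentence follows from Proposition~\ref{prop:nu}(d) and from the explicit supports in the proof of Theorem~\ref{thm:hard}.
\end{proof}

For ellipsoids, two further lower bounds hold under standard hypotheses. The exponent $\delta^{-2}$ in Theorem~\ref{thm:ptas}(a) is nearly optimal, and the schemes do not extend to all totally unimodular problems.

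\begin{prop}\label{prop:limits}
Let the support be an ellipsoid in $\R^n_+$, and fix $\alpha$ and $q$.
\begin{enumerate}
\item[(a)] Under the Exponential Time Hypothesis, \textsc{Distr RS} has no deterministic approximation scheme with running time $|I|^{O(\delta^{-2+\eta})}$, for any $\eta>0$.
\item[(b)] Under the Small Set Expansion Hypothesis, \textsc{Distr}~$\cP$ is NP-hard to approximate within any constant less than $2$ when $\cP$ is minimum vertex cover in bipartite graphs.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Conclusions}

For compact convex supports in the nonnegative orthant, the diversification index tells us what an assumption on the shape of the support is worth. Unless P${}={}$NP, it is the best ratio achievable for all polynomially solvable problems. When it is bounded, each of the concrete problems discussed in~\cite{JKZ23} has a deterministic or randomized approximation scheme. When it is unbounded, the assumption excludes no positive sample. Ellipsoids have the smallest index that a set with more than one point can have.

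Several questions are not settled here. Our proof gives $1/\gamma=2^{O(\nu)}$, and we do not know whether a polynomial bound holds. The argument for flows does not cover perfect matchings in nonbipartite graphs. Theorem~\ref{thm:tight} uses a risk level that depends on the shape and the ratio, so the threshold for a fixed $\alpha$ may be smaller than $\nu$. Finally, the classification concerns classes of supports that are closed under affine maps. It does not decide the complexity for narrower classes, such as boxes parallel to the axes.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:nu}(d)]
Put $r=p-1$ and $\psi(t)={\rm sgn}(t)|t|^r$. Let $\theta=1/(2r)$ if $r\geq1$, and $\theta=r/6$ if $r<1$. We first show that
\begin{equation}\label{eq:psi}
\theta\,|\psi(s-\theta h)-\psi(s)|\leq|\psi(s+h)-\psi(s)|\qquad\text{for all }s,h\in\R.
\end{equation}
For $a\neq b$, the quotient
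$$\frac{|\psi(a)-\psi(b)|}{|a-b|\max\{|a|,|b|\}^{r-1}}$$
equals $(1-\psi(t))/(1-t)$ for some $t\in[-1,1)$. It therefore lies in $[\frac12,r]$ if $r\geq1$, and in $[r,2]$ if $r<1$. Let $h\neq0$, and put $M=\max\{|s|,|s+h|\}$ and $M'=\max\{|s|,|s-\theta h|\}$.

If $r\geq1$, then $|h|\leq2M$ gives $M'\leq(1+1/r)M$. The left-hand side of~(\ref{eq:psi}) is then at most
$$\frac{1}{4r}\Big(1+\frac1r\Big)^{r-1}|h|M^{r-1}\leq\frac12|h|M^{r-1}.$$
If $r<1$, then $\theta|h|\leq2M'$ gives $M\leq3M'/\theta$. The left-hand side is then at most
$$2\theta^2|h|(3/\theta)^{1-r}M^{r-1}\leq r|h|M^{r-1}.$$
In both cases~(\ref{eq:psi}) follows.

Let $\Phi(\bz)=\|\bz\|_p^p/p$, and let $\bv$ minimize $\Phi$ over a compact convex subset $U$ of the unit ball. For $\bu\in U$ and $\bh=\bu-\bv$, we have $\nabla\Phi(\bv)^T\bh\geq0$. Using the monotonicity of $\psi$ and~(\ref{eq:psi}), we obtain
\begin{align*}
\Phi(\bv-\theta\bh)&=\Phi(\bv)-\theta\nabla\Phi(\bv)^T\bh+\sum_i\int_0^1\theta|h_i|\,|\psi(v_i-\theta th_i)-\psi(v_i)|\,{\rm d}t\\
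&\leq\Phi(\bv)+\nabla\Phi(\bv)^T\bh+\sum_i\int_0^1|h_i|\,|\psi(v_i+th_i)-\psi(v_i)|\,{\rm d}t=\Phi(\bu).
\end{align*}
So $\bv-\theta\bh$ lies in the unit ball. This is~(\ref{eq:dom}) with $\nu=1+1/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In both parts we take $N=1$ and let $\epsilon$ be at least the diameter of $\Xi$, so that $\cU=\Xi$.

(a) Consider constraint satisfaction instances with $k$ variables, $M=O(k)$ binary constraints and an alphabet $\Sigma$. By~\cite{BKM25}, the hypothesis implies that for some constant $C$, no algorithm with running time $|\Sigma|^{k/\log^Ck}$ distinguishes satisfiable instances from those in which at most half of the constraints can be satisfied.

Take orthonormal vectors $\bh_{e,a,\ell}$, indexed by a constraint $e$, a variable $a$ of $e$ and a value $\ell\in\Sigma$. Each item $j$ will have a number $c_j$ and a vector $\pmb{b}_j$. A variable $a$ gives a group with one item for each $\ell\in\Sigma$. For this item, $c_j$ is the number of constraints containing $a$, and $\pmb{b}_j=\sum_{e\ni a}\bh_{e,a,\ell}$. A constraint $e$ on the variables $a,a'$ gives a group with one item for each satisfying pair $(\ell,\ell')$. For this item, $c_j=2$ and $\pmb{b}_j=-\bh_{e,a,\ell}-\bh_{e,a',\ell'}$.

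Since $\|\pmb{b}_j\|_2\leq c_j$, the ellipsoid $\Xi=\{(c_j+\pmb{b}_j^T\bz)_{j\in[n]}:\|\bz\|_2\leq1\}$ lies in $\R^n_+$. Every selection has the value
$$F(\bx)=4M+\Big\|\sum_jx_j\pmb{b}_j\Big\|_2.$$
For a satisfiable instance, $\OPT=4M$. In the other case, every selection has at least $M/2$ constraints whose chosen pair disagrees with a chosen value. Each of them contributes at least $2$ to the squared norm, so $\OPT\geq4M+\sqrt M$. A scheme as in the statement, run with $\delta=1/(5\sqrt M)$, would distinguish the two cases in time $(k|\Sigma|)^{O(k^{1-\eta/2})}$. This is a contradiction.

(b) By~\cite[Lemma~9]{M17}, the hypothesis implies the following for every $\eta>0$. Given a bipartite graph with $k$ vertices on each side, it is NP-hard to decide whether it contains a biclique with $(\frac12-\eta)k$ vertices on each side or none with $\eta k$ vertices on each side.

The vertex covers of the bipartite complement are exactly the complements of the bicliques. Let $\Xi$ be the segment joining the incidence vectors of the two sides, which is a one-dimensional ellipsoid. Then $F(\bx)$ is the larger of the numbers of vertices that $\bx$ takes from the two sides. So $\OPT\leq(\frac12+\eta)k$ in the first case and $\OPT\geq(1-\eta)k$ in the second.
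\end{proof}

\end{document}
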